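# A Sharp Square-Root Law for the Coverage of Parent-Adjusted Causal Effect Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The BIDA method of Pensar et al. (2020) describes the uncertainty in a linear causal effect by a mixture of regression posteriors, one for each parent set of the cause. We determine how reliable its credible intervals are when the weights are exact and the linear Gaussian model is drawn from the prior that supplies them. With the reference prior in the regressions, an equal-tailed interval of nominal error $\alpha$ misses the effect with probability at most $2\sqrt\alpha$. We show that this guarantee cannot be improved. For any fixed regression hyperparameters, any $\alpha\le 1/4$, and all large sample sizes, we construct a modular structure prior and a Wishart parameter prior, on many variables, under which the error comes arbitrarily close to $2\sqrt\alpha$. Thus a 95% interval can have coverage below 56%, and a 75% interval almost none. We also find the exact worst case when the tail probabilities of the reference components undergo any fixed symmetric monotone transformation. No such transformation restores calibration. Finally, the exponent $1/2$ already appears with three variables, for a suitable modular prior and any Wishart prior, and with four variables, for the uniform prior over DAGs and a suitable Wishart prior.

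## Introduction

An estimate of a causal effect is most useful when it comes with a trustworthy measure of uncertainty. For Bayesian inference there is a basic guarantee: if the model is drawn from the prior, then a 95% credible interval contains the truth at least 95% of the time. In this article, we ask how much of this guarantee survives a shortcut that makes exact averaging over causal graphs feasible.

When the causal DAG is known, a linear effect can be estimated by regression with adjustment for the parents of the cause. The IDA algorithm applies this estimator across an equivalence class (Maathuis, Kalisch, and Bühlmann 2009). BIDA instead mixes Bayesian regressions, weighting each parent set by its posterior probability (Pensar et al. 2020). Since only the parent set matters, the weights can be computed in time $O(3^d d)$ for $d$ variables. The mixture is presented as a posterior that accounts for both structural and parametric uncertainty.

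However, the weights use all the data, whereas each regression uses only a few variables. Viinikka et al. (2020) therefore sample entire models from the posterior. Kvisgaard and Pensar (2025), who extend BIDA to categorical data, describe it as an approximation with the correct large-sample limit. We are not aware of any finite-sample coverage guarantee for it, or of any bound on what can be guaranteed.

Related questions have been studied elsewhere. The equal-tailed interval of a mixture is a model-averaged tail area interval (Turek and Fletcher 2012). Kabaila (2017) bounds the minimum frequentist coverage of such intervals in regression, whereas we study coverage averaged over a correct prior. The closest results concern posterior predictive $p$-values, whose error under the prior is at most $2\alpha$ (Meng 1994), a bound that is attained (Rubin-Delanchy and Lawson 2014). That bound applies to the posterior mean of a uniform pivot. It does not apply to BIDA, which evaluates all components at one value although different graphs imply different effects. In multiple imputation, another two-stage procedure, doubling the variance repairs a mismatch between the stages under suitable conditions (Xie and Meng 2017).

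Here, we show that the worst-case error of BIDA with reference regression priors is exactly $\min\{1,2\sqrt\alpha\}$. The upper bound is a short argument in the spirit of Meng's. Our main contribution is the matching construction, which uses only modular structure priors and the Wishart priors behind the BGe score. It also shows that widening the components is not enough: doubling their variance only improves the exponent from $1/2$ to $2/3$.

The priors that attain the exact constant are artificial and have far more variables than observations. We therefore also give examples on three and four variables, which attain the exponent but not the constant.

## Preliminaries

We consider zero-centered linear Gaussian DAG models on $x_1,\dots,x_d$ with positive error variances. The parent set of node $v$ in a DAG $G$ is $G_v$. The target $\theta$ is the total causal effect of $x_1$ on $x_2$, and the data $D$ consist of $n$ independent observations. A *prior* is a joint distribution of $G$ and its parameters. Probabilities refer to drawing the model from the prior and then $D$ from the model.

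A structure prior is *modular* if $p(G)\propto\prod_v q_v(G_v)$ with $q_v\ge0$. Under a *Wishart prior*, the parameters of different nodes are independent given $G$. Those of node $v$ are distributed as the regression parameters of $x_v$ on $x_{G_v}$ under one Wishart-distributed precision matrix (Geiger and Heckerman 2002).

For a covariance matrix $\Sigma$, the *projection* of $\Sigma$ on $G$ is the model that gives each node its regression on its parents under $\Sigma$. Let the Wishart distribution have mean $\Sigma^{-1}$ and degrees of freedom tending to infinity. Then the parameters of each DAG converge in probability to those of the projection.

For each parent set $S$, BIDA has a component with distribution function $F_S$. If $2\in S$, the component is a point mass at zero. Otherwise it is the posterior $t$-distribution of the coefficient of $x_1$ in the regression of $x_2$ on $(x_1,x_S)$, under a normal–inverse-gamma prior with hyperparameters $m_0,\Lambda_0,a_0,b_0$.

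The *reference* choice is $\Lambda_0=0$, $b_0=0$, $a_0=-(|S|+1)/2$. It gives the classical $t$-distribution with $n-|S|-1$ degrees of freedom around the least squares estimate. By *fixed hyperparameters* we mean either the reference choice or a proper prior that depends only on $|S|$, such as that of Pensar et al.

To allow for wider components, let $\psi$ be an increasing bijection of $[0,1]$ with $\psi(1-u)=1-\psi(u)$, and put

$$F(t)=\sum_S w_S\,\psi\big(F_S(t)\big),\qquad w_S=p(G_1=S\mid D).\tag{1}$$

BIDA is the case $\psi(u)=u$. With $\Phi$ the standard normal distribution function, $\psi_K(u)=\Phi\big(\Phi^{-1}(u)/\sqrt K\big)$ multiplies the variance of a normal component by $K$.

For $0<\alpha<1$, the equal-tailed interval misses $\theta$ with probability

$$\mathrm{err}=P\big(F(\theta)<\alpha/2\ \text{ or }\ F(\theta-)>1-\alpha/2\big).\tag{2}$$

If $F$ were the actual posterior of $\theta$, we would have $\mathrm{err}\le\alpha$.

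## The Worst-Case Coverage

Define

$$\Psi(p)=\int_0^p\psi(u)\,du,\qquad e_\psi(\alpha)=\min\big\{1,\,2\Psi^{-1}(\alpha/2)\big\}.$$

### A Guarantee for Every Prior

**Theorem 1.** *With reference hyperparameters, $\mathrm{err}\le e_\psi(\alpha)$ for every prior under which $|G_1|\le n-2$.*

*Proof.* Condition on a model with $2\notin G_1$. By back-door adjustment, $\theta$ is the coefficient of $x_1$ in the normal linear regression of $x_2$ on $(x_1,x_{G_1})$. Hence $U=F_{G_1}(\theta)$ is uniform on $[0,1]$. If $2\in G_1$, then $\theta=0$ and $F_{G_1}(\theta)=1$, and we let $U$ be an independent uniform variable. Thus $U$ is uniform and $F_{G_1}(\theta)\ge U$.

Let $q=\inf\{t:F(t)\ge\alpha/2\}$. The event $F(\theta)<\alpha/2$ is $E=\{\theta<q\}$. Since $q$ and the components are functions of $D$, and the weights are conditional probabilities given $D$,

$$\frac\alpha2\ \ge\ \mathbb E\,F(q-)\ =\ \mathbb E\,\psi\big(F_{G_1}(q-)\big)\ \ge\ \mathbb E\big[\psi(U)\mathbf 1_E\big]\ \ge\ \Psi\big(P(E)\big).$$

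The last step holds because $\{U\le p\}$ minimizes the expectation among events of probability $p$. The upper tail is symmetric. ∎

### The Guarantee Cannot Be Improved

**Theorem 2.** *Fix the hyperparameters, $\psi$, $\alpha$, and $\eta>0$. For every sufficiently large $n$, there are a number of variables $d$, a modular structure prior with $|G_1|=1$, and a Wishart prior such that $\mathrm{err}\ge e_\psi(\alpha)-\eta$.*

**Corollary 3.** *With reference hyperparameters, the supremum of $\mathrm{err}$ over all sample sizes and priors allowed in Theorem 1 is $e_\psi(\alpha)$. It is unchanged if only modular and Wishart priors are allowed. Moreover:*

1. *For BIDA, $e_\psi(\alpha)=\min\{1,2\sqrt\alpha\}$.*
2. *For $\psi=\psi_K$, we have $e_\psi(\alpha)=\alpha^{K/(K+1)+o(1)}$ as $\alpha\to0$.*
3. *For every $\psi$, we have $e_\psi(\alpha)>2\alpha$ when $\alpha<1/2$, and $e_\psi(\alpha)/\alpha\to\infty$ as $\alpha\to0$.*

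*Proof.* The first two claims combine the theorems. For item 1, $\Psi(p)=p^2/2$. For item 2, normal tail estimates give $\psi_K(u)=u^{1/K+o(1)}$, so $\Psi(p)=p^{1+1/K+o(1)}$. For item 3, $\Psi$ is strictly convex with $\Psi(0)=0$ and $\Psi(1)=1/2$, so $\Psi(\alpha)<\alpha/2$. Also, $\Psi(p)/p\le\psi(p)\to0$ as $p\to0$. ∎

## The Construction—Proof of Theorem 2

We proceed in three steps. First, we give a family of Markov equivalent DAGs and a *hint* about the true one that makes the interval fail as often as possible. Second, we add variables whose observed values convey the hint and essentially nothing else about the DAG. Third, we make the prior modular and Wishart.

The steps involve approximations, which we control as follows. Fix a set of *core* variables containing $x_1$, $x_2$, and all possible parents of $x_1$. Let $X$ be their data matrix, with at least as many rows as columns. An *experiment* is a joint distribution of $(G_1,\theta,D)$ in which $D$ includes $X$ and $X$ has full column rank. Its *profile* is the distribution of $(X,\theta,w)$, which determines $\mathrm{err}$.

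**Lemma 4.** *(a) If profiles converge weakly to a profile with error $e$, then $\liminf\mathrm{err}\ge e$.*

*(b) Suppose two experiments can be coupled so that, except with probability $\eta$, the pairs $(G_1,D)$ agree and the effects differ by at most $\eta$. Then the Prokhorov distance of their profiles is bounded by a function of $\eta$ alone, which tends to zero with $\eta$.*

*Proof.* (a) The value $F(\theta)$ is upper semicontinuous in $(X,\theta,w)$, and $F(\theta-)$ is lower semicontinuous. So the event in (2) is open, and the portmanteau theorem applies.

(b) Let $p$ and $p'$ be the densities of $(G_1,D)$. We have

$$p(D)\,|w_S-w'_S|\le|p(S,D)-p'(S,D)|+w'_S\,|p'(D)-p(D)|.$$

Summing and integrating gives $\mathbb E\|w-w'\|_1\le4\eta$. The claim follows by Markov's inequality. ∎

### Equivalent DAGs and a Hint

Give each index $k\in\{1,\dots,N\}$, where $N=Lm$, a level $\ell(k)\in\{1,\dots,L\}$, with $m$ indices on each level. Let $x_1,x_2,\epsilon_1,\dots,\epsilon_N$ be independent standard normal variables, and for $\delta>0$ put

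$$z_k=x_2-\ell(k)\,x_1+\delta\epsilon_k .$$

The core variables are $x_1,x_2,z_1,\dots,z_N$.

Let $G^k$ be the DAG that is complete on $z_k,x_1,x_2$, in this order, and in which every other $z_{k'}$ has parents $x_1$ and $x_2$. Each $G^k$ represents the core distribution exactly. Since

$$\mathbb E[x_2\mid x_1,z_k]=\frac{z_k+\ell(k)x_1}{1+\delta^2},$$

its causal effect is $\theta_k=\ell(k)/(1+\delta^2)$. Let the true DAG be $G^\kappa$, with $\kappa$ uniform. Then $X$ is independent of $\kappa$.

Write $F_k$ for the component of $\{z_k\}$, and put $U_k=F_k(\theta_k)$. This is a continuous function of the positive definite matrix $X^\top X$. Choose $0<u<1/2$ with $\Psi(u)<\alpha/2$, and define

$$s_k=\mathbf 1\{U_k<u\}-\mathbf 1\{U_k>1-u\},\qquad M=\ell(\kappa)+s_\kappa .$$

We take $\delta$ rational, and $u$ outside the countable set of atoms of the variables $U_k$ and $1-U_k$ over all choices of $(L,m,\delta,n)$. Ties then have probability zero.

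The *hinted experiment* has data $(X,M)$. Its posterior for $\kappa$ is uniform on

$$\mathcal A=\{k:\ell(k)+s_k=M\}.$$

Thus, when the true regression overestimates the effect badly, the hint directs most of the weight to even larger effects.

**Lemma 5.** *For every $\eta>0$, we can choose $u,L,m,\delta$ so that the hinted experiment has $\mathrm{err}\ge e_\psi(\alpha)-\eta$ for all sufficiently large $n$.*

*Proof.* First let $n\to\infty$. Each $F_k$ concentrates at $\theta_k$, so $F_k(\theta_{k'})$ tends to $1$ if $\ell(k)<\ell(k')$ and to $0$ if $\ell(k)>\ell(k')$.

Let $\tilde x_{1k}$ be the standardized population residual of $x_1$ given $z_k$. Let $\tilde x_{2k}$ be that of $x_2$ given $(x_1,z_k)$. For fixed hyperparameters, the usual expansion of least squares gives $U_k=\Phi(-Z_k)+o_P(1)$, where $Z_k$ is $\sqrt n$ times the sample mean of $\tilde x_{1k}\tilde x_{2k}$. The vector $(Z_k)$ is asymptotically normal, with mean zero, unit variances, and covariances $\mathbb E[\tilde x_{1k}\tilde x_{2k}\tilde x_{1k'}\tilde x_{2k'}]$.

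Next let $\delta\to0$. Then, in every $L^p$,

$$\tilde x_{1k}\to\frac{x_1+\ell(k)x_2}{\sqrt{1+\ell(k)^2}},\qquad \tilde x_{2k}=\frac{\delta x_2-\epsilon_k}{\sqrt{1+\delta^2}}\to-\epsilon_k .$$

Hence the covariances vanish for $k\ne k'$. In this iterated limit, the $U_k$ are independent and uniform, and $F(\theta)$ converges in distribution to

$$\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\Big(\mathbf 1\{\ell(k)<\ell(\kappa)\}+\mathbf 1\{\ell(k)=\ell(\kappa)\}\,\psi(U_k)\Big).\tag{3}$$

Finally let $m\to\infty$. Suppose $U_\kappa<u$ and $\ell=\ell(\kappa)\le L-2$. Then $M=\ell+1$, and $\mathcal A$ consists of

- the indices on level $\ell$ with $U_k<u$,
- the indices on level $\ell+1$ with $u\le U_k\le1-u$, and
- the indices on level $\ell+2$ with $U_k>1-u$.

By the law of large numbers, $|\mathcal A|/m\to1$. Only the first group contributes to (3), which therefore tends to $\Psi(u)<\alpha/2$.

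Symmetrically, if $U_\kappa>1-u$ and $\ell(\kappa)\ge3$, then (3) tends to $1-\Psi(u)>1-\alpha/2$. The iterated lower limit of the error is thus at least $2u(L-2)/L$. Take $2u$ close to $e_\psi(\alpha)$ and $L$ large. ∎

Fix these choices and a sufficiently large $n\ge N+2$. By Lemma 4(a), it remains to approximate the profile of the hinted experiment by profiles of modular and Wishart priors. Weak convergence is metrizable, so we may do this in successive steps.

### Conveying the Hint by Additional Variables

The difficulty is that $M$ depends on the whole sample, while the model must be drawn before the sample. We resolve this by storing every possible hint in a box that opens only for the appropriate samples. The device adapts a classical Fourier construction of distinct distributions with prescribed equal projections (see Gilbert 1955; Bélisle, Massé, and Ransford 1997).

Add $r\ge n$ independent standard normal *reference variables*, with $n\times r$ data matrix $W$, and put

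$$\Gamma=r\,X^\top(WW^\top)^{-1}X .$$

As $r\to\infty$, we have $WW^\top/r\to I$, and hence $\Gamma\to X^\top X$ almost surely.

A *box* consists of $n$ sink nodes, each having all core and reference variables as parents and unit error variance. Its data matrix is $Y=[X\ W]B+E$, where $B$ is the matrix of edge coefficients and $E$ has independent standard normal entries.

**Lemma 6.** *Let $O$ be an open set of positive definite matrices. There are distributions $\mu_0,\mu_1$ for $B$ such that, for every $X$ and every $W$ of rank $n$, the two resulting conditional distributions of $Y$ differ if and only if $\Gamma\in O$.*

*Proof.* Split a matrix of the same shape as $B$ into its core rows $A$ and its reference rows $C$. Let $\mathcal K$ be the set of such matrices with

$$\operatorname{rank}C=n\quad\text{and}\quad r\,A(C^\top C)^{-1}A^\top\in O .$$

This set is open, is symmetric about the origin, and does not contain the origin.

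For an $n\times n$ matrix $T$, substitute $A=X^\top T$ and $C=W^\top T$. The rank condition says that $T$ is invertible, and then $T$ cancels from the second condition. Therefore

$$[X\ W]^\top T\in\mathcal K\iff T\text{ is invertible and }\Gamma\in O.\tag{4}$$

If $\mathcal K$ is empty, take $\mu_0=\mu_1$. Otherwise, let $\chi\ge0$ be an even Schwartz function that is positive exactly on $\mathcal K$. To obtain one, write $\mathcal K$ as a countable union of balls, sum their bump functions with sufficiently small positive coefficients, and symmetrize.

The inverse Fourier transform $g$ of $\chi$ is real, integrable, and nonzero, and $\int g=\chi(0)=0$. So its positive and negative parts have the same mass $c>0$. Let $\mu_1$ and $\mu_0$ have densities $g^+/c$ and $g^-/c$. The two characteristic functions of $Y$ at $T$ differ by

$$c^{-1}e^{-\|T\|_F^2/2}\,\chi\big([X\ W]^\top T\big).$$

By (4), this vanishes for all $T$ if and only if $\Gamma\notin O$. ∎

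For $s\in\{-1,0,1\}^N$, let $O_s$ be the set of positive definite values of $X^\top X$ that produce the sign vector $s$ without ties. These sets are open and disjoint, and $X^\top X$ almost surely lies in one of them.

For each $s$, write $\ell(\kappa)+s_\kappa\in\{0,\dots,L+1\}$ as a binary string of fixed length. Store each bit $b$ in $R$ boxes, drawing their coefficient matrices independently from the distribution $\mu_b$ given by Lemma 6 for $O_s$. This specifies the model before any data are drawn.

Put $M'=\ell(\kappa)+s_\kappa$ if $\Gamma\in O_s$, and $M'=0$ if $\Gamma$ lies in no $O_s$. By Lemma 6, given $(X,W)$, the distribution of all box data depends on $\kappa$ only through $M'$. Hence

$$w=\sum_{a}p(M'=a\mid D)\;p(\kappa=\cdot\mid X,W,M'=a).$$

Two distinct distributions can be distinguished from $R$ independent draws with error tending to zero. By dominated convergence over $(X,W)$, the posterior probability of the true value of $M'$ thus tends to one in probability as $R\to\infty$. Consequently, $w$ converges in probability to $p(\kappa=\cdot\mid X,W,M')$.

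As $r\to\infty$, the matrices $\Gamma$ and $X^\top X$ lie in the same $O_s$ with probability tending to one. On this event, $M'=M$ and the latter posterior is uniform on $\mathcal A$, because $(X,W)$ is independent of $\kappa$. The profiles therefore converge to that of the hinted experiment.

Lastly, round and truncate the coefficient matrices to finitely many values. As the approximation is refined, the distribution of $(\kappa,D)$ converges in total variation, and Lemma 4(b) applies.

We are left with a finite set of *scenarios* $h$, with probabilities $\pi_h>0$. Scenario $h$ specifies the core DAG $G^{k(h)}$ and, for each sink $y$, an equation

$$y=b_{yh}^\top x^*+\mathrm N(0,1),\tag{5}$$

where $x^*$ collects the core and reference variables.

### Making the Prior Modular and Wishart

The scenarios couple the parameters of different nodes, which a modular and Wishart prior cannot do directly. The next lemma removes this obstacle and completes the proof of Theorem 2.

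**Lemma 7.** *The profile of the scenario experiment is a weak limit of profiles of modular and Wishart priors under which $x_1$ has exactly one parent, one of the $z_k$.*

*Proof.* We add a *marker* $c_h$ for each scenario, and a block of $J$ *selectors* $a_{yh1},\dots,a_{yhJ}$ for each sink and scenario.

*The covariance matrix.* Let $\Sigma$ be the covariance of the following nonsingular normal distribution. The vector $x^*$ is distributed as before. Each sink is $\mathrm N(0,2)$, each marker is $\mathrm N(0,1)$, and

$$a_{yht}=y-2b_{yh}^\top x^*+\xi_{yh}+\zeta_{yht},\qquad \xi_{yh}\sim\mathrm N(0,2-1/J),\quad\zeta_{yht}\sim\mathrm N(0,1).$$

Here $x^*$, the sinks, the markers, and the noise terms are mutually independent.

Let $\bar a_{yh}$ be the mean of a block. Given $x^*$, it is sufficient for $y$, and $\bar a_{yh}+2b_{yh}^\top x^*$ equals $y$ plus independent noise of variance $2$. So the regression of $y$ on $x^*$ and this block is

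$$y=b_{yh}^\top x^*+\tfrac12\bar a_{yh}+\mathrm N(0,1).\tag{6}$$

*The DAGs.* Let $Q$ consist of the sinks and the core nodes other than $x_1$. Define a DAG $H^h$ as follows.

- The reference variables, all selectors, and $c_h$ are roots.
- The core has the edges of $G^{k(h)}$.
- Each sink $y$ has $x^*$ and the block indexed by $(y,h)$ as parents.
- The marker $c_h$ is an additional parent of every node in $Q$.
- Every other marker has parent set $Q$.

Project $\Sigma$ on $H^h$. All edges incident to markers get coefficient zero. The vector $x^*$ keeps its distribution, the effect is $\theta_{k(h)}$, and the sinks follow (6).

In the projection, the selectors are *independent* roots. Their variances do not depend on the true scenario and are bounded as $J\to\infty$. Thus $\mathbb E\,\bar a_{yh}^2=O(1/J)$. Replacing (6) by (5) changes the distribution of $(h,D)$ by a Kullback–Leibler divergence of $O(1/J)$. After this replacement, the markers and selectors are independent of everything else and do not affect the profile. By Pinsker's inequality and Lemma 4(b), drawing $H^h$ with probability $\pi_h$ gives the desired profile as $J\to\infty$.

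*The structure prior.* Put $q_v(S)=1$ if $S=H^h_v$ for some $h$, and $q_v(S)=0$ otherwise, except that $q_{c_h}(\emptyset)=\lambda\pi_h$.

In a DAG of positive weight, each node in $Q$ has exactly one marker as a parent. That marker must be a root, since its only other option creates a cycle. So at least one marker is a root.

Suppose $c_h$ is the only root marker. Then all nodes in $Q$ have their parents from $H^h$. Moreover, $x_1$ must have parent $z_{k(h)}$, because every other $z_k$ is its child. The DAG is therefore $H^h$, with weight $\lambda\pi_h$.

All remaining DAGs have total weight $O(\lambda^2)$. Give every DAG the projection of $\Sigma$, let $\lambda\to0$, and apply Lemma 4(b).

*The parameter prior.* Replace the projections by a Wishart prior with mean $\Sigma^{-1}$. As its degrees of freedom grow, $(G,D)$ converges in total variation, and the effect of each DAG converges in probability. Lemma 4(b) applies once more. ∎

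## Examples with Few Variables

The square root does not depend on the elaborate construction above. It can arise from a single chance correlation that both inflates the correct regression and moves weight to a graph with a larger effect.

**Theorem 8.** *Let $\psi(u)=u$ and fix the hyperparameters.*

*(a) There is a modular structure prior on three variables with the following property. For every Wishart prior, every $\eta>0$, and all sufficiently small $\alpha$, some sample size gives $\mathrm{err}\ge\alpha^{1/2+\eta}$.*

*(b) Let the structure prior be uniform over the DAGs on four variables. There is a constant $c>0$ such that, for all sufficiently small $\alpha$, some sample size and some Wishart prior give $\mathrm{err}\ge c\sqrt\alpha\,/\log^{1/4}(1/\alpha)$.*

### Three Variables and Any Wishart Prior—Proof of (a)

Allow $G_1\in\{\emptyset,\{2,3\}\}$, $G_2\in\{\{3\},\{1,3\}\}$, and $G_3=\emptyset$, all with weight one. There are three resulting DAGs: the collider $1\to2\leftarrow3$, the single edge $3\to2$, and the complete DAG with order $3,2,1$. Whenever $\theta<0$, we have $F(\theta)=w_\emptyset F_\emptyset(\theta)$.

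Fix a small $\delta>0$. With positive probability, independent of $n$, the true model is the collider with $x_2=\theta x_1+bx_3+\epsilon$, where $-\theta$, $b$, and the variances of $x_1$ and $x_3$ lie in $[1,2]$, and the standard deviation of $\epsilon$ lies in $[\delta,2\delta]$.

Write data columns in bold, and let $\rho$ be the cosine of the angle between $\mathbf x_1$ and $\mathbf x_3$. Consider the event that

- $\rho\in[1/2,\,1/2+\delta]$;
- $\|\mathbf x_1\|^2$ and $\|\mathbf x_3\|^2$ lie in $[n/2,3n]$;
- $\|\boldsymbol\epsilon\|\le3\delta\sqrt n$, and $\boldsymbol\epsilon$ has distance at least $\delta\sqrt n/2$ from the span of $\mathbf x_1,\mathbf x_3$.

The density of $\rho$ is proportional to $(1-\rho^2)^{(n-3)/2}$. Given $\rho$, the other conditions hold with probability tending to one. With $\lambda=\frac12\log\frac43$, the event thus has probability at least $e^{-n(\lambda+O(\delta))}$ for large $n$.

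On this event, the sample covariance lies in a compact set of positive definite matrices. There, each log marginal likelihood equals the maximized log likelihood up to a uniform $o(n)$ term. For the lower bound, integrate the positive continuous prior density over a small neighbourhood of the maximizer. The complete DAG is saturated, while the other two make $x_1$ and $x_3$ independent. Hence

$$w_\emptyset\le(1-\rho^2)^{n/2}e^{o(n)}\le e^{-n\lambda+o(n)}.$$

The cosine between $\mathbf x_1$ and $\mathbf x_2-\theta\mathbf x_1$ is $\rho'=\rho+O(\delta)$. The component $F_\emptyset$ has $n+O(1)$ degrees of freedom, and its center lies $\sqrt n\,\big(\rho'/\sqrt{1-\rho'^2}+o(1)\big)$ scale units above $\theta$. The form of the $t$-density gives

$$F_\emptyset(\theta)\le(1-\rho'^2)^{n/2}e^{o(n)} .$$

So, for an absolute constant $C$ and all large $n$, we have $F(\theta)\le e^{-n(2\lambda-C\delta)}$ with probability at least $e^{-n(\lambda+C\delta)}$. Choose the least $n$ for which the first bound is below $\alpha/2$. Taking $\delta$ small enough proves the claim. ∎

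### Four Variables and the Uniform Prior—Proof of (b)

For small $\delta>0$, let $\sigma=\sqrt{1-\delta^2}$. Let $\Sigma_\gamma$ be the covariance of

$$x_4=\delta x_3+\sigma\epsilon_4,\qquad x_1=\delta x_3+\sigma\big(\gamma\epsilon_4+\sqrt{1-\gamma^2}\,\epsilon_1\big),\qquad x_2=x_4-\delta x_3+\delta\epsilon_2,$$

where $x_3,\epsilon_1,\epsilon_2,\epsilon_4$ are independent and standard normal. We give each DAG the projection of $\Sigma_\gamma$, with $\gamma=t/\sqrt n$ for a constant $t$ chosen below. By Lemma 4, a Wishart prior can then replace the projections at an arbitrarily small loss in the lower bound.

Let $G^*$ be $1\to3\to2\leftarrow4$. Its projection $P^*$ does not depend on $\gamma$, and its effect is $\theta=-\delta^2$.

We first show that if $G_1\subseteq\{4\}$ and the projection of $\Sigma_0$ on $G$ has distribution $P^*$, then $G$ is $G^*$, possibly with the edge $1\to2$ added. For such a $G$, the regression of each node on its parents must agree under $\Sigma_0$ and $P^*$. The variable $x_4$ is independent of $(x_1,x_3)$ under $P^*$, but is correlated with both under $\Sigma_0$. Hence $G_1=\emptyset$.

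Node $1$ is not a sink, as it would then be isolated. Nor is node $3$ or $4$ a sink. Each of these has the same Markov blanket under both distributions, and a sink's parents contain its blanket. Yet its conditional distributions given the blanket differ, since the density ratio $p(x_4\mid x_3)/p(x_4)$ depends on both $x_3$ and $x_4$.

Thus node $2$ is a sink, and $G_2\supseteq\{3,4\}$. Agreement of the regressions now forces $G_4=\emptyset$ and $G_3=\{1\}$, as claimed. Both resulting DAGs have distribution $P^*$ for every $\gamma$.

Now let $G^*$ be the true DAG, which has prior probability $1/543$, and let $n\to\infty$. A DAG whose limiting distribution differs from $P^*$ has posterior probability tending to zero. If $S\not\subseteq\{4\}$, then $S$ contains $2$ or $3$, so $F_S$ concentrates at zero and $F_S(\theta)\to0$.

Let $\Lambda$ be the likelihood ratio, against $G^*$, of the DAG in which nodes $1$ and $2$ both have parents $\{3,4\}$ and there are no other edges. The two DAGs found above have total posterior probability at most $2/\Lambda$. Therefore

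$$F(\theta)\le2F_\emptyset(\theta)/\Lambda+o_P(1).$$

The alternative DAG has $x_1=\delta x_3+\gamma(x_4-\delta x_3)+\sigma\sqrt{1-\gamma^2}\,\epsilon_1$, and it gives $P^*$ at $\gamma=0$. Its score there is $(x_1-\delta x_3)(x_4-\delta x_3)/\sigma^2$. As in Lemma 5, $F_\emptyset(\theta)$ is governed by the product of $x_1$ and the standardized residual $x_2-\theta x_1$. As $\delta\to0$, this product and the score both tend to $x_1x_4$ in $L^2$. A second-order expansion of the log likelihood and the central limit theorem give, as $n\to\infty$ and then $\delta\to0$,

$$\big(F_\emptyset(\theta),\ \log\Lambda\big)\ \Rightarrow\ \big(\Phi(-Z),\ tZ-t^2/2\big),\qquad Z\sim\mathrm N(0,1).$$

Choose $t$ so that $2e^{-t^2/2}\Phi(-t)=\alpha/2$. In the limit, the interval misses whenever $Z>t$. So suitable $\delta$ and $n$ give $\mathrm{err}\ge\Phi(-t)/1086$.

For small $\alpha$, we have $1\le t\le\sqrt{\log(2/\alpha)}$ and $\Phi(-t)\ge e^{-t^2/2}/(2t\sqrt{2\pi})$. Consequently $\Phi(-t)^2\ge\alpha/(8t\sqrt{2\pi})$, which proves the claim. ∎

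## Concluding Remarks

We determined the worst-case coverage of parent-adjusted mixtures with reference components and exact weights from a correct prior. The worst-case error of BIDA is $\min\{1,2\sqrt\alpha\}$. No fixed choice of regression hyperparameters gives a smaller worst case, and no transformation of the form (1) gives a guarantee within a constant factor of $\alpha$ at all levels.

Valid intervals can nevertheless be obtained from the same weights, under the assumptions of Theorem 1. One option is to use nominal error $\alpha^2/4$ in place of $\alpha$, which by Theorem 2 is the smallest correction of the level that always works. Another follows the idea of Berger and Boos (1994). Choose parent sets of total weight at least $1-\alpha/2$, and report the union of their equal-tailed intervals of error $\alpha/2$. The true parent set is omitted with probability at most $\alpha/2$, and its own interval misses with probability at most $\alpha/2$. Thus the obstacle lies in reading the mixture as a posterior, and the exact parent set algorithm remains useful for calibrated inference.

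Admittedly, our lower bounds are worst-case statements in which the prior or the sample size depends on the level. They do not contradict the consistency of BIDA or its reported accuracy in point estimation. The experiments of Pensar et al. also use standardized data and a fractional marginal likelihood, which we have not analyzed. An open question is how large the error can be when a uniform structure prior is combined with a fixed, weakly informative parameter prior.
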